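# Direct Evolution on the Ball: How Population Size Trades Against Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct evolution is the greedy, non-private form of Private Evolution. It repeatedly selects, from a pool of variations, the $m$ records that minimize an integral probability metric (IPM) to a target dataset. A recent paper shows that for $m=1$ this can require exponentially many variations, even for linear queries. We determine how far that barrier extends.

For $k$ linear queries of norm at most one on the unit ball of $\mathbb R^d$, the worst-case number of variations needed to reach error below $\alpha$ is $\exp(\Theta(E/m))$, up to polynomial factors, for an explicit $E=E(d,k,\alpha)$. With no limit on $k$, it is $(\Theta(1)/\alpha)^{d/m}$, again up to polynomial factors. The lower bound covers every variation mechanism that learns about the instance only through the selections, with the instance chosen after the public initial dataset. Projected Gaussian variations attain the upper bound from every start, without a surrogate objective or a reconstruction step.

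In contrast, from a particular start, one convex quadratic query forces $\Omega(\alpha^{-(d-2)/2})$ variations at every population size. All our bounds count variations and assume exact selection.

## 1 Introduction

Private Evolution (PE) builds a synthetic dataset by alternating two steps (Lin et al., 2023). A public mechanism proposes variations of the current records, and the sensitive data decide which of them survive. Each variation typically costs a call to a generative model, so the number of variations is a basic resource.

Anonymous (2027) studies this resource for *direct evolution*, which keeps the dataset in the pool with the smallest target IPM. Their Theorem 3.1 gives $d$ linear queries on the cube for which order $2^d$ variations are needed before the first improvement. It gives a similar exponential bound for three convex quadratic queries. They then recover convergence for linear queries by changing the objective and allowing records from outside the pool.

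Both of their lower bounds concern a synthetic dataset with one record. With $m$ records, variations that are individually harmful can have errors that cancel in the average. This leads to our question:

*How many variations does direct evolution need with $m$ records, and which barriers survive as $m$ grows?*

We answer it for linear queries on the Euclidean unit ball. For $k$ queries and accuracy $\alpha$, define

$$
b_r:=\min\Big\{r,\log\frac{ek}{r}\Big\},\qquad
E:=\max_{1\le r\le \min\{d,k\}} r\log\Big(1+\frac{b_r}{\alpha^2r}\Big). \tag{1}
$$

Let $N^\star$ be the worst-case number of variations required by the best public mechanism, as defined in Section 2. For $d,k\ge4$ and $\alpha\le1/2$, Theorems 3.1 and 4.2 give

$$
\frac m5\,e^{cE/m}-2m\;\le\;N^\star\;\le\;\operatorname{poly}(d,m,1/\alpha)\,e^{CE/m}. \tag{2}
$$

When the number of queries is unrestricted, they also identify the leading constant in the exponent of $1/\alpha$:

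$$
\frac m5\,(1/\alpha)^{(d-2)/m}-2m\;\le\;N^\star\;\le\;\operatorname{poly}(d,m,1/\alpha)\,(C/\alpha)^{d/m}. \tag{3}
$$

Thus the linear barrier applies even to adaptive generative models, and it grows beyond $2^{O(d)}$ at high accuracy. However, its exponent is divided by the population size. For polynomially bounded $m$, a number of variations polynomial in $d/\alpha$ suffices exactly when $m=\Omega(E/\log(d/\alpha))$.

Quadratic queries behave differently. Proposition 5.1 gives a single convex quadratic query and a starting dataset for which an exponential barrier persists at every population size.

Like the lower bounds they extend, our results concern evolution without privacy noise. We make no claim about the time needed to select the best $m$ records.

### 1.1 Related work

**Theory of evolution for synthetic data.** Lin et al. (2023), González et al. (2025) and McMillan et al. (2026) prove Wasserstein guarantees for PE. The last of these also shows that standard selection rules can lose clusters. The closest work is Anonymous (2027), from which we take the model and the idea of averaging over a hidden instance. Their lower bound permits arbitrary tie-breaking and arbitrary choices from a fixed menu of additive noise laws. Ours permits any proposal distribution, but limits what the mechanism and the tie-breaking rule know about the instance. Stalling at a kink of the objective is also familiar for single-point evolution strategies (Glasmachers, 2020).

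**Sums of random vectors.** Our upper bound is related to random subset sum (Becchetti et al., 2022), Gaussian vector balancing (Turner et al., 2020) and sparse regression codes. In particular, Venkataramanan & Tatikonda (2017) choose one Gaussian vector from each of several lists so that the sum lands in a Euclidean ball. We borrow their strategy of truncating a second moment, and use hypercontractivity to handle arbitrary target sets. The hypothesis of Lemma A.2 is a form of the spread condition in Frankston et al. (2021). Expressions like (1) are familiar from entropy estimates for convex hulls (Carl & Pajor, 1988). The net constructions we use are standard in convex geometry.

## 2 Notation and problem setup

The domain is the closed Euclidean unit ball $B\subset\mathbb R^d$, and $\Pi$ is the projection onto $B$. Throughout, $d\ge4$, $k\in\{4,5,\dots\}\cup\{\infty\}$, $0<\alpha\le1/2$ and $r_0:=\min\{d,k\}$. The letters $c,C$ denote positive universal constants.

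Datasets are nonempty finite multisets in $B$. We write $\mu(S)$ for the mean of $S$ and $f(S)$ for the average of $f$ over $S$. The IPM of a class $\mathcal F$ is $D_{\mathcal F}(S,S')=\sup_{f\in\mathcal F}|f(S)-f(S')|$. A nonempty set $A\subseteq B$ defines the linear queries $\langle a,\cdot\rangle$, $a\in A$, whose IPM is

$$
D_A(S,S')=\|\mu(S)-\mu(S')\|_A,\qquad \|h\|_A:=\sup_{a\in A}|\langle a,h\rangle|\le|h|.
$$

**Direct evolution.** The population $S_t$ has $m$ records. In each round a mechanism outputs finitely many points of $B$, called *proposals*. The pool consists of these points and $S_t$. Then $S_{t+1}$ minimizes $D_{\mathcal F}(S,\cdot)$ over size-$m$ multisets supported on the pool. In particular, the error never increases.

**Public methods.** A *public method* consists of a mechanism and a tie-breaking rule, both possibly randomized. They may use $d,k,\alpha,m$ and all earlier pools and populations. The tie-breaking rule also receives the set of minimizers. Neither has any other access to $\mathcal F$ or $S$. A method has *budget* $N$ if it makes at most $N$ proposals in total on every history.

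We let $N^\star$ be the least budget of a public method that reaches error below $\alpha$ with probability at least $2/3$, for every $S_0$, every $S$ and every $A$ with $|A|\le k$.

**Gaussian variations.** The Gaussian mechanism with parameters $(K,L)$ proposes $K$ independent copies of $\Pi(y+\sigma\xi)$, $\xi\sim N(0,I_d)$, for each record $y$ and each $\sigma\in\{1,1/2,\dots,2^{-L}\}$.

## 3 No variation mechanism compensates for a small population

A mechanism learns nothing about a hidden instance until it produces a competitive dataset. We construct instances for which the means of such datasets lie in a narrow, randomly oriented cone.

**Theorem 3.1 (Lower bound at every population size).** *Fix an initial dataset $S_0$ of size $m$ and a public method with budget $N$. For each value of $p$ below, there are a one-point target $S$ and a set $A\subseteq B$ with $|A|\le k$ such that $D_A(S,S_0)=\alpha$ and*

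$$
\Pr(\text{the error ever falls below }\alpha)\le\binom{N+2m-1}{m}\,p.
$$

1. $p=e^{-E/220}$.
2. $p=(2r_0\alpha)^{r_0-2}$.
3. $p=\alpha^{d-2}$, *provided that $k=\infty$.*

The proof is in Appendix A.1. The binomial coefficient is at most $(e(N/m+2))^m$, so success probability $2/3$ requires $N+2m\ge (m/5)\,p^{-1/m}$. This gives the lower bounds in (2) and (3).

**The size of $E$.** The table lists three regimes as $d\to\infty$. The last column is the order of $m$ at which (2) becomes polynomial.

| Queries | Accuracy | Order of $E$ | Population threshold |
|---|---|---|---|
| $k=\infty$ | $\alpha=1/d$ | $d\log d$ | $d$ |
| $k=d$ | $\alpha\asymp d^{-1/2}$ | $d$ | $d/\log d$ |
| $k=d$ | $\alpha=d^{-\gamma}$, fixed $0<\gamma<1/2$ | $\alpha^{-2}\log d$ | $\alpha^{-2}$ |

In the first two rows, $r=d$ attains the maximum in (1) up to a constant. For the third, take $r=\lceil\alpha^{-2}\log d\rceil$ and use the general bound $E\le\alpha^{-2}\log(ek)$. The second row has the parameters of the linear example of Anonymous (2027), once their cube is scaled to fit in $B$.

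## 4 Gaussian variations attain the lower bound

The lower bound counts candidate datasets. These candidates share records and are strongly dependent, so it is not clear that the count can be attained. We first address this dependence, and then the boundary of the domain.

### 4.1 Warm-up: $m$ records take an $m$-th root

Given $m$ lists, a *transversal* is a choice of one element from each.

**Theorem 4.1 (Sums of Gaussian variations).** *Let $G\subseteq\mathbb R^d$ be a Borel set of standard Gaussian measure $p>0$. Draw $m$ lists of $K$ independent standard Gaussian vectors. Let $\pi$ be the probability that some transversal satisfies $m^{-1/2}\sum_j\xi_j\in G$. Then $\pi\le K^mp$, and for every $u>0$,*

$$
K\ge(4m)^{1+1/u}\,p^{-(1+u)/m}\quad\Longrightarrow\quad\pi\ge1/2.
$$

The proof is in Appendix A.2. To interpret it, take any linear IPM and an interior point $x$ with positive error. Let $G$ be the cone of descent directions at $x$. At small scales, a single record at $x$ needs about $1/p$ variations to improve. A population of $m$ copies of $x$ needs only $p^{-(1+u)/m}$ variations per record, times a polynomial in $m$, for any fixed $u>0$.

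### 4.2 Convergence with projected variations

A full run needs quantitative progress from every population. Greedy selection may put records on the boundary, where projection distorts their variations.

We separate progress from cancellation. For each record $y_j$, consider a plane through the origin containing $y_j$ and $\mu(S)$. We retain the variations whose component in this plane is close to a small multiple of $\mu(S)-y_j$. Such a move is feasible by convexity. The component orthogonal to the plane leaves the ball only to second order. We then choose one retained variation per record so that these orthogonal components nearly cancel in $\|\cdot\|_A$.

This construction is used only in the analysis. Direct evolution selects a dataset that is at least as good.

**Theorem 4.2 (Direct evolution for linear IPMs).** *There is a universal constant $C$ with the following property. Let $0<\beta<1$, and suppose that*

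$$
K\ge\Big(\frac m\alpha\Big)^{C}\min\Big\{e^{CE/m},\ \Big(\frac C\alpha\Big)^{r_0/m}\Big\},\qquad
L\ge C\log\frac{dm}\alpha,\qquad
T\ge \frac{Cdm}{\alpha}\log\frac m\alpha\,\log\frac1{\alpha\beta}.
$$

*Then, for every $A\subseteq B$ with $|A|\le k$, every $S$ and $S_0$, and arbitrary tie-breaking, direct evolution on $B$ with the Gaussian mechanism satisfies $\Pr(D_A(S,S_T)\ge\alpha)\le\beta$.*

The proof is in Appendix A.3. The run uses $mK(L+1)T$ proposals, which gives the upper bounds in (2) and (3). Together with part 2 of Theorem 3.1, it also shows that, for fixed $d,k,m$ and $\alpha\to0$, the exponent of $1/\alpha$ is $\min\{d,k\}/m$ up to a universal additive constant.

**The domain matters.** Theorem 4.2 fails on the cube $[0,1]^d$. For even $d$, take the single query

$$
f(x)=\frac1d\Big(\sum_{i\le d/2}x_i-3\sum_{i>d/2}x_i\Big).
$$

Let the target be its maximizer, and start from $m$ copies of $0$. A projected Gaussian variation of $0$ has i.i.d. coordinates. After division by $\min\{\sigma,1\}$, they lie between $\min\{1,(\xi_i)_+\}$ and $1+(\xi_i)_+$. They are therefore uniformly subgaussian, with mean at least $c$. So each variation has $f<0$ except with probability $e^{-cd}$. For every $m$, the error stays at $1/2$ through $N$ proposals with probability at least $1-Ne^{-cd}$.

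## 5 One quadratic query defeats every population size

In the instances of Section 3, different variations harm different queries, so averaging can help. For the quadratic query below, almost all variations err in the same direction.

**Proposition 5.1 (A barrier independent of $m$).**

1. *Let $S_0$ consist of $m$ copies of a unit vector, and fix a public method with budget $N$. There are a one-point target and one convex quadratic query $f:B\to[0,1]$ such that the initial error is $\alpha$, and the error ever falls below $\alpha$ with probability at most $N\alpha^{(d-2)/2}$.*
2. *Let $m\ge2d^2/\alpha$, $K\ge(C/\alpha)^{d/2}\log(1/\alpha)$ and $L\ge\log_2d$. For every class of quadratic polynomials $B\to[0,1]$ and all $S,S_0$, one round with the Gaussian mechanism gives error below $\alpha$ with probability at least $2/3$.*

The proof is in Appendix A.4. For large populations, the two parts match up to a factor $C^d\operatorname{poly}(m,1/\alpha)$.

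At $\alpha=1/2$, part 1 requires order $2^{d/2}$ proposals for one query and any $m$. The quadratic example of Anonymous (2027) uses three queries and one record on the cube. Their starting point is a strict local minimum, whereas ours admits descent in a rare set of directions.

## 6 Conclusion

On the ball, population size divides the exponent of the linear barrier to direct evolution. Gaussian variations are optimal among public mechanisms, up to polynomial factors and a constant in that exponent. Quadratic queries give a barrier that no population size removes.

Two questions remain. Our hard instances depend on the initial dataset, and we do not know the cost when that dataset is drawn at random after the instance is fixed. We also do not know whether selection can be made efficient at the threshold population size.

## A Missing proofs

We write $x_r:=b_r/(\alpha^2r)\le\alpha^{-2}$, so that $E=\max_{r\le r_0}r\log(1+x_r)$. We use three published inequalities.

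- **Nelson (1973).** Let $X,Z$ be jointly Gaussian, each standard, with cross-covariance of operator norm at most $\rho\le1$. Then $\|\mathbb E[f(Z)\mid X]\|_{1+u}\le\|f(Z)\|_{1+\rho^2u}$ for $u>0$.
- **Šidák (1967).** Centered jointly Gaussian variables satisfy $\Pr(\max_i|g_i|\le t)\ge\prod_i\Pr(|g_i|\le t)$.
- **Anderson (1955).** If $\Sigma\preceq I$, every symmetric convex set has at least as much mass under $N(0,\Sigma)$ as under $N(0,I)$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *If $(t,z)$ is uniform on the unit sphere of $\mathbb R\times\mathbb R^n$, then $\Pr(|z|\le s)\le s^n$ for $0\le s\le1$.*

*Proof.* The density of $|z|^2$ is proportional to $x^{n/2-1}(1-x)^{-1/2}$. Substitute $x=s^2y$ in its integral over $[0,s^2]$, and use $(1-s^2y)^{-1/2}\le(1-y)^{-1/2}$. □

**The hidden instance.** Let $1\le n\le d-2$ and $\kappa>0$. Let $U$ be a set of at most $k$ unit vectors in $\mathbb R^n$ such that

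$$
\sup_{u\in U}\langle u,z\rangle\ge\kappa|z|\qquad\text{for all }z\in\mathbb R^n.
$$

Fix an $(n+1)$-dimensional subspace $W$ orthogonal to $\mu(S_0)$. Let $O:\mathbb R^{1+n}\to W$ be a uniformly random linear isometry, and set

$$
S=\{O(1,0)\},\qquad A=\{O(\alpha,-\sqrt{1-\alpha^2}\,u):u\in U\}.
$$

For a dataset $S'$, write $(t,z)=O^\top\mu(S')$. Then

$$
D_A(S,S')=\sup_{u\in U}\big|\alpha(1-t)+\sqrt{1-\alpha^2}\langle u,z\rangle\big|
\ge\alpha-\alpha t+\kappa\sqrt{1-\alpha^2}\,|z|.
$$

Call $S'$ *neutral* if $\mu(S')\perp W$. This property does not depend on $O$. Neutral datasets, including $S_0$, have error exactly $\alpha$.

A fixed non-neutral dataset has error at most $\alpha$ only if $\kappa\sqrt{1-\alpha^2}|z|\le\alpha t$. The direction of $(t,z)$ is uniform, so by Lemma A.1 this has probability at most

$$
p_0:=\Big(1+\frac{\kappa^2(1-\alpha^2)}{\alpha^2}\Big)^{-n/2}.
$$

**A reference run.** Fix the randomness of the method. Run it while giving the tie-breaking rule, in each round, the set of neutral datasets supported on the pool. This set contains the current population, and the run does not depend on $O$.

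Every candidate in this run is a size-$m$ multiset from a single collection of at most $N+m$ points. Hence, except with probability $\binom{N+2m-1}{m}p_0$ over $O$, all its non-neutral candidates have error strictly above $\alpha$. On that event the neutral candidates are exactly the minimizers. By induction on the rounds, the true run equals the reference run, and its error stays at $\alpha$.

Averaging over the method's randomness yields a fixed $O$ satisfying the same probability bound. It remains to choose $U$ so that $p_0\le p$.

**Part 3.** Take $n=d-2$ and let $U$ be the whole sphere. Then $\kappa=1$ and $p_0=\alpha^{d-2}$.

**Part 2.** Take $n=r_0-2$ and let $U$ be the $n+1$ vertices of a regular simplex. Its inradius is $1/n$, so we may take $\kappa=1/n$. Then $p_0\le(2n\alpha)^n$.

**Part 1.** Let $r$ attain the maximum in (1). If $r<10$, take $n=1$ and $U=\{\pm1\}$, which gives $p_0=\alpha$. This suffices because $E\le9\log(1+\alpha^{-2})\le27\log(1/\alpha)$.

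If $r\ge10$, set

$$
h=\lceil b_r/10\rceil\le r/5,\qquad \nu=\lfloor r/(5h)\rfloor\ge1,\qquad n=\nu h\in[r/10,r/5].
$$

Split $\mathbb R^n$ into $\nu$ coordinate blocks of dimension $h$. Let $U$ be the union of $1/2$-nets of their unit spheres, each of size at most $5^h$. Then $|U|\le r5^{h-1}$. This is at most $k$ when $h=1$. When $h\ge2$ we have $b_r>10$, so $5^{h-1}\le5^{b_r/10}\le e^{b_r-1}\le k/r$, and again $|U|\le k$.

Some block of $z$ has norm at least $|z|/\sqrt\nu$. We may therefore take $\kappa^2=1/(4\nu)\ge b_r/(8r)$. Using $1-\alpha^2\ge3/4$ and concavity of the logarithm,

$$
p_0\le(1+x_r/11)^{-r/20}\le(1+x_r)^{-r/220}=e^{-E/220}.\qquad\square
$$

### A.2 Proof of Theorem 4.1

For $J\subseteq\{1,\dots,m\}$, write $X_J=(X_j)_{j\in J}$. In the next two lemmas, list $j$ consists of $K$ copies of $X_j$, and all copies are independent.

**Lemma A.2.** *Let $X_1,\dots,X_m$ be independent, and let $w=w(X_1,\dots,X_m)\in[0,1]$ have positive mean. Suppose that $\mathbb E[w\mid X_J]\le R^{|J|}\,\mathbb Ew$ almost surely for every nonempty $J$. If $K\ge2mR$, then with probability at least $1/2$ some transversal has $w>0$.*

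*Proof.* Let $Y$ be the sum of $w$ over all transversals, so $\mathbb EY=K^m\mathbb Ew$. At most $K^{2m-|J|}$ ordered pairs of transversals share their indices exactly on $J$. Each such pair contributes $\mathbb E(\mathbb E[w\mid X_J])^2\le R^{|J|}(\mathbb Ew)^2$ to $\mathbb EY^2$. Thus

$$
\mathbb EY^2\le(1+R/K)^m(\mathbb EY)^2\le e^{1/2}(\mathbb EY)^2.
$$

Cauchy–Schwarz gives $\Pr(Y>0)\ge e^{-1/2}>1/2$. □

**Lemma A.3.** *Let $X_1,\dots,X_m$ be independent standard Gaussian vectors. Let $Z=\sum_jM_jX_j$, where $\sum_jM_jM_j^\top=I$ and $\|M_j\|_{\rm op}^2\le\lambda$. Suppose that $\Pr(Z\in G)=p>0$. Let $H\subseteq\{Z\in G\}$ be an event determined by the $X_j$, with $\Pr(H)\ge qp$ for some $0<q\le1$. If $u>0$ and*

$$
K\ge(4m/q)^{1+1/u}\,p^{-(1+u)\lambda},
$$

*then with probability at least $1/2$ some transversal satisfies $H$.*

*Proof.* Set $\tau=(3m/q)^{1/u}p^{-(1+u)\lambda}$ and $g_J=\Pr(Z\in G\mid X_J)$. If $|J|=j$, the cross-covariance of $Z$ and $X_J$ has squared operator norm at most $\rho^2:=\min\{1,\lambda j\}$. Nelson's inequality and $1/(1+\rho^2u)\ge1-u\lambda j$ give

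$$
\mathbb Eg_J^{1+u}\le p^{(1+u)/(1+\rho^2u)}\le p^{(1+u)(1-u\lambda j)}.
$$

Consequently,

$$
\Pr(Z\in G,\ g_J>p\tau^j)=\mathbb E\big[g_J\mathbf 1\{g_J>p\tau^j\}\big]
\le\frac{\mathbb Eg_J^{1+u}}{(p\tau^j)^u}\le p\Big(\frac q{3m}\Big)^j.
$$

The sum of these bounds over nonempty $J$ is at most $p(e^{q/3}-1)\le pq/2$.

Let $w$ be the indicator that $H$ holds and that $g_J\le p\tau^{|J|}$ for all nonempty $J$. Then $\mathbb Ew\ge pq/2$. Since $g_J$ is a function of $X_J$,

$$
\mathbb E[w\mid X_J]\le g_J\mathbf 1\{g_J\le p\tau^{|J|}\}\le p\tau^{|J|}\le(2\tau/q)^{|J|}\,\mathbb Ew.
$$

Apply Lemma A.2 with $R=2\tau/q$. □

Theorem 4.1 follows by taking $M_j=I/\sqrt m$, $\lambda=1/m$, $H=\{Z\in G\}$ and $q=1$. The inequality $\pi\le K^mp$ is a union bound. □

### A.3 Proof of Theorem 4.2

We begin with a small-ball estimate.

**Lemma A.4.** *There is $s_0\in[1,2d]$ with $s_0\le CE$ such that $X\sim N(0,I_d)$ satisfies $\Pr(\|X\|_A\le\alpha\sqrt{s_0})\ge e^{-CE}$.*

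*Proof.* We first claim that

$$
\Pr(\|X\|_A\le\sqrt{2b_r})\ge e^{-r}\qquad\text{if } b_r=\log(ek/r)\text{ or }r=r_0. \tag{4}
$$

In the first case, Šidák's inequality gives the lower bound $(1-e^{-b_r})^k\ge\exp(-2ke^{-b_r})\ge e^{-r}$. Otherwise $b_r=r=r_0$. Since $A$ spans at most $r_0$ dimensions, Markov's inequality then gives the lower bound $1/2$.

Suppose that $x_{r_0}\ge1$, and take $s_0=r_0$. In dimension at most $r_0$, shrinking a set by a factor $t\le1$ retains at least a fraction $t^{r_0}$ of its Gaussian measure. Applying this to (4) in the span of $A$ gives

$$
\Pr(\|X\|_A\le\alpha\sqrt{r_0})\ge(2x_{r_0})^{-r_0/2}e^{-r_0}.
$$

Both claims follow from $E\ge r_0\log(1+x_{r_0})\ge r_0\log2$.

Otherwise, let $r$ be the least index with $x_r<1$. Since $x_1=\alpha^{-2}$, we have $r\ge2$ and $E\ge(r-1)\log2$. Also $b_r<\alpha^2r<r$, so $b_r=\log(ek/r)$. Now (4) proves the lemma with $s_0=2r$. □

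The next lemma supplies the cancellation.

**Lemma A.5.** *Let $P_1,\dots,P_m$ be orthogonal projections of rank $d-2$. Draw $m$ lists of $K'$ independent standard Gaussian vectors. With probability at least $1/2$, some transversal satisfies*

$$
\Big\|m^{-1/2}\sum_jP_jX_j\Big\|_A\le\frac{\alpha\sqrt s}{8}, \tag{5}
$$

*for either of the following choices:*

(a) $s=256s_0$ *and* $K'=\lceil(m/\alpha)^Ce^{CE/m}\rceil$;

(b) $s=r_0$ *and* $K'=\lceil4m(12/\alpha)^{2+r_0/m}\rceil$.

*Proof of (a).* The vector $Y=m^{-1/2}\sum_jP_jX_j$ has covariance $\Sigma=m^{-1}\sum_jP_j$. The matrix $I-\Sigma$ is positive semidefinite with trace $2$. So at most three eigenvalues of $\Sigma$ are below $1/2$.

Let $Y''$ be the component of $Y$ in their eigenspaces, and let $Y'=Y-Y''$. These two components are independent. On the span of the remaining eigenspaces, $Z=\Sigma^{-1/2}Y'$ has the form required by Lemma A.3, with $\lambda=2/m$.

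The event $\{\|Y'\|_A\le\alpha\sqrt{s_0}\}$ depends only on $Z$. By Anderson's inequality and Lemma A.4, its probability $p$ is at least $e^{-CE}$. Let $H$ be its intersection with $\{|Y''|\le\alpha\}$. Independence allows $q=c\alpha^3$. On $H$ we have $\|Y\|_A\le2\alpha\sqrt{s_0}=\alpha\sqrt s/8$. Apply Lemma A.3 with $u=1$.

*Proof of (b).* Let $Q$ be the orthogonal projection onto an $r_0$-dimensional subspace containing $A$. Set

$$
Y=m^{-1/2}\sum_jQP_jX_j,\qquad \omega=128/\alpha^2,\qquad
w=e^{-\omega|Y|^2/2}\,\mathbf 1\{|Y|^2\le2r_0/\omega\}.
$$

Then $w>0$ implies (5).

Let $\Sigma_J=m^{-1}\sum_{j\in J}QP_jQ$, and write $\Sigma$ for the full sum. Reweighting the law of $Y$ by $e^{-\omega|Y|^2/2}$ gives a centered Gaussian with covariance at most $Q/\omega$. Markov's inequality under that law yields

$$
\mathbb Ew\ge\tfrac12\det(I+\omega\Sigma)^{-1/2}\ge\tfrac12(1+\omega)^{-r_0/2}.
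$$

If $|J|=j$, the eigenvalues of $\Sigma_{J^c}$ lie in $[0,1]$ and sum to at least $(r_0-2)(1-j/m)$. Given $X_J$, the vector $Y$ is Gaussian with this covariance, and the expectation of $e^{-\omega|Y|^2/2}$ is largest when its mean is zero. Since $1+\omega x\ge(1+\omega)^x$ on $[0,1]$,

$$
\mathbb E[w\mid X_J]\le\det(I+\omega\Sigma_{J^c})^{-1/2}\le(1+\omega)^{-(r_0-2)(1-j/m)/2}.
$$

The ratio to $\mathbb Ew$ is at most $2(1+\omega)^{1+jr_0/(2m)}$. Apply Lemma A.2 with $R=2(1+\omega)^{1+r_0/(2m)}$, and note that $1+\omega\le(12/\alpha)^2$. □

We now prove the theorem.

**Parameters.** Take either choice of $(s,K')$ from Lemma A.5. In both cases $1\le s\le512d$. Define

$$
\pi_0=\frac{\alpha^2e^{-3s/m}}{128m},\qquad K_0=\lceil32mK'/\pi_0\rceil,\qquad \Lambda=2d+4\log(16mK_0).
$$

The hypothesis on $K$ ensures that $K\ge K_0$ for one of the two choices, and we use that choice. Since $E\le3d\log(1/\alpha)$, we have $\Lambda\le Cd\log(m/\alpha)$. By the hypothesis on $L$, the mechanism uses a scale $\sigma$ with

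$$
\frac{\alpha}{64\Lambda\sqrt m}\le\sigma\le\frac{\alpha}{32\Lambda\sqrt m}.
$$

Set $\eta=\sigma\sqrt{s/m}$ and $\delta=(\alpha/8)\sqrt{s/m}$. Then

$$
\frac{\alpha}{64\Lambda m}\le\eta\le1,\qquad \sigma\delta=\frac{\eta\alpha}8,\qquad \frac{\sigma^2\Lambda}2\le\frac{\eta\alpha}8. \tag{6}
$$

**Filtering the variations.** Condition on the history up to $S_t=\{y_1,\dots,y_m\}$, and write $\mu^\star=\mu(S)$. We use only the first $K_0$ noise vectors of each record at scale $\sigma$.

Choose a two-dimensional subspace $W_j$ containing $y_j$ and $\mu^\star$, and let $P_j$ project onto $W_j^\perp$. Put $c_j=(\eta/\sigma)(\mu^\star-y_j)\in W_j$, so that $|c_j|\le2\sqrt{s/m}$. Retain a noise vector $\xi$ of record $j$ if

$$
|(I-P_j)\xi-c_j|\le\delta.
$$

Bounding the planar Gaussian density from below on this disc shows that $\xi$ is retained with probability at least $(\delta^2/2)e^{-(|c_j|+\delta)^2/2}\ge\pi_0$.

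The number retained for record $j$ is binomial with mean at least $32mK'$. By Chebyshev's inequality, it is below $K'$ with probability at most $1/(8m)$. So all records retain at least $K'$ vectors with probability at least $7/8$.

Retention is independent of the components $P_j\xi$. Conditionally on all the planar components, Lemma A.5 therefore gives retained vectors $\xi_1,\dots,\xi_m$ satisfying (5), with probability at least $1/2$.

Finally, $\Pr(|\xi|^2>\Lambda)\le2^{d/2}e^{-\Lambda/4}\le1/(16mK_0)$. Altogether, with probability at least $7/16-1/16>1/4$, there is a retained transversal that satisfies (5) and has $|\xi_j|^2\le\Lambda$ for all $j$.

**Progress in one round.** For this transversal, write

$$
v_j:=y_j+\sigma\xi_j=z_j+\sigma P_j\xi_j+\sigma e_j,\qquad z_j=(1-\eta)y_j+\eta\mu^\star,\qquad |e_j|\le\delta.
$$

The point $z_j$ lies in $B\cap W_j$, so it is orthogonal to $P_j\xi_j$. Hence $|v_j|\le1+\sigma^2\Lambda/2+\sigma\delta$. By (6), $|\Pi(v_j)-v_j|\le\eta\alpha/4$.

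The dataset $\{\Pi(v_j)\}_j$ is supported on the pool. Writing $\Phi_t=D_A(S,S_t)$, we obtain

$$
\Phi_{t+1}\le(1-\eta)\Phi_t+\frac{\sigma}{\sqrt m}\cdot\frac{\alpha\sqrt s}8+\sigma\delta+\frac{\eta\alpha}4
=(1-\eta)\Phi_t+\frac{\eta\alpha}2.
$$

**Iterating.** The quantity $(\Phi_t-\alpha/2)_+$ never increases. It contracts by a factor $1-\eta$ with conditional probability at least $1/4$ in each round. Since $\Phi_0\le2$, Markov's inequality gives

$$
\Pr(\Phi_T\ge\alpha)\le\frac2\alpha\,\mathbb E(\Phi_T-\alpha/2)_+\le\frac4\alpha\,e^{-\eta T/4}.
$$

By (6) and the hypothesis on $T$, this is at most $\beta$. □

### A.4 Proof of Proposition 5.1

**Lower bound.** Let $S_0$ consist of copies of the unit vector $e$. Draw $\theta$ uniformly from the unit sphere of $e^\perp$, and set

$$
S=\{\theta\},\qquad f(x)=(1-\alpha)\langle e,x\rangle^2+\langle\theta,x\rangle^2.
$$

This convex quadratic maps $B$ into $[0,1]$. The error of $S'$ is $1-f(S')$, which equals $\alpha$ for datasets supported on $\{\pm e\}$.

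Fix $v\in B\setminus\{\pm e\}$, and let $v_\perp$ be its component in $e^\perp$. If $v_\perp=0$, then $f(v)<1-\alpha$. Otherwise,

$$
f(v)-(1-\alpha)\le\langle\theta,v_\perp\rangle^2-(1-\alpha)|v_\perp|^2.
$$

By Lemma A.1 with $n=d-2$ and $s=\sqrt\alpha$, the right side is nonnegative with probability at most $\alpha^{(d-2)/2}$.

Use the reference run of Appendix A.1, now calling a dataset neutral if it is supported on $\{\pm e\}$. Except with probability $N\alpha^{(d-2)/2}$, every proposal of this run other than $\pm e$ has $f<1-\alpha$. Every candidate containing such a proposal then has error above $\alpha$, so the true run equals the reference run. Averaging yields a fixed $\theta$.

**Upper bound.** Put $\rho=\sqrt{\alpha/8}$. Take $(\rho/2)$-nets of $B$ and of its boundary, each of size at most $(5/\rho)^d$. Consider the balls of radius $\rho/2$ centered at $x$, for $x$ in the first net, and at $2x$, for $x$ in the second.

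The mechanism uses a scale $\sigma\in[1/(2\sqrt d),1/\sqrt d]$. Each of these balls lies within distance $4$ of every record and has volume at least $(\rho/\sqrt d)^d$. An unprojected variation therefore hits it with probability at least

$$
(\rho/\sqrt d)^d\,(d/2\pi)^{d/2}e^{-32d}=(c\rho)^d.
$$

With the stated $K$, all the balls are hit with probability at least $2/3$. Projection is nonexpansive. So, on this event, the pool $V$ is a $\rho$-net of $B$, and its boundary points form a $\rho$-net of the sphere.

Let $\mathcal G$ be the closed convex hull of $\mathcal F\cup-\mathcal F$, a compact set of quadratics. Each $g(x)=x^\top Mx+\langle b,x\rangle+g(0)$ in $\mathcal G$, with $M$ symmetric, has oscillation at most $1$ on $B$. Comparing its values at $x$, $-x$ and $0$ gives $\|M\|_{\rm op}\le1$ and $|b|\le1/2$. Hence $|\nabla g|\le3$ on $B$.

Let $x$ maximize $g$ over $B$.

- If $x$ is interior, then $\nabla g(x)=0$. A pool point $v$ within distance $\rho$ has $g(v)\ge g(x)-\rho^2$.
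- If $|x|=1$, then $\nabla g(x)=\lambda x$ with $0\le\lambda\le3$. A boundary pool point $v$ within distance $\rho$ has $\langle x,v-x\rangle=-|v-x|^2/2$. So $g(v)\ge g(x)-3\rho^2$.

Thus $\max_{v\in V}g(v)\ge g(S)-3\alpha/8$ for every $g\in\mathcal G$. By the minimax theorem, some probability measure on $V$ is within $3\alpha/8$ of $S$ on all queries.

By Carathéodory's theorem, we can preserve its first and second moments using at most $d(d+3)/2+1\le d^2$ atoms. Round their weights to multiples of $1/m$ that sum to one, changing each by at most $1/m$. This changes each query answer by at most $d^2/m\le\alpha/2$. The pool therefore supports a size-$m$ dataset with error at most $7\alpha/8$. □
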